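\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}

\title{The optimal convergence rate of high-order proximal point algorithms
for the monotone variational inequality problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After solving $N$ subproblems, the $p$th-order proximal point algorithm (PPA) of Gao and Geng has error at most $R^p/(\lambda N^{p/2})$ on a monotone variational inequality. Here $\lambda$ is the proximal parameter and $R$ is the initial distance to a solution. We show that, for every real $p\ge1$, the best worst-case error obtainable from $N$ such subproblems is $(p^{p/2}+o(1))R^p/(\lambda N^{p})$. It is attained by an anchored method that solves one subproblem per iteration, needs neither $R$ nor $N$, and assumes no smoothness. A lower bound with the same leading constant holds for all deterministic methods. The upper bounds carry over to the $p$th-order augmented Lagrangian method (ALM).
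\end{abstract}

\section{Introduction}
Our starting point is the work of Gao and Geng \cite{GG}, who extended Nesterov's high-order proximal-point operator \cite{Nes} from convex minimization to the monotone variational inequality (VI) problem. Given a nonempty closed convex set $\Omega\subseteq\R^n$ and a continuous monotone mapping $F:\Omega\to\R^n$, this problem asks for $x^*\in\Omega$ with
\begin{equation}\label{vi}
\ip{F(x^*)}{u-x^*}\ge0,\qquad\forall u\in\Omega.
\end{equation}
Fix $p\ge1$ and $\lambda>0$. For a center $c\in\R^n$, let $P(c)$ be the solution $x\in\Omega$ of the subproblem
\begin{equation}\label{sub}
\ip{\lambda F(x)+\nm{x-c}^{p-1}(x-c)}{u-x}\ge0,\qquad\forall u\in\Omega.
\end{equation}
The $p$th-order PPA is the iteration $x^{k+1}=P(x^k)$. As in \cite{GG}, we measure the accuracy of $x\in\Omega$ by
\[
\err(x)=\max\{\ip{F(x)}{x-u}\mid u\in\Omega,\ \nm{u-x}\le1\}.
\]
The main theorem of \cite{GG} states that, if $\nm{x^0-x^*}\le R$, then
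\begin{equation}\label{old}
\err(x^N)\le\frac{R^p}{\lambda N^{p/2}}.
\end{equation}
Related unaccelerated schemes are studied in \cite{LP,OBLP}.

For $p=1$ it is known how far \eqref{old} can be improved. Halpern's anchored iteration \cite{Hal} gives the rate $R/(\lambda N)$, as shown by Lieder \cite{Lie} and Kim \cite{Kim}, and Park and Ryu \cite{PR} proved that this is optimal. Anchoring has recently been brought to high-order methods for smooth problems. When $D^{p-1}F$ is Lipschitz continuous and can be evaluated, Chen et al.\ \cite{CZW} obtained the rate $\widetilde O(N^{-p})$, and the optimal exponent $(3p-1)/2$ was then established in \cite{JY,ZWZ,ZCP}. These rates depend on smoothness, which \eqref{old} does not assume. Closest to our setting is the bound of Jiang and Yoon \cite[Proposition 3.1]{JY} for the anchored PPA with arbitrary prescribed step sizes. It does not apply directly to \eqref{sub}, whose effective step size $\lambda\nm{P(c)-c}^{1-p}$ is known only after the center has been chosen.

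In this paper we determine what can be achieved with the subproblem \eqref{sub} alone. Let $\varepsilon_N$ be the least error that a deterministic method can guarantee with $N$ evaluations of $P$, over all dimensions and all problems \eqref{vi} with $\nm{x^0-x^*}\le R$. Our main result is that, for every fixed real $p\ge1$,
\begin{equation}\label{main}
\varepsilon_N=\bigl(1+O(N^{-1/(p+4)})\bigr)\,p^{p/2}\,\frac{R^p}{\lambda N^p}.
\end{equation}
Thus the exponent in \eqref{old} can be doubled, and both the new exponent and the constant $p^{p/2}$ are best possible. We also prove that, for all $p\ge1$ and $N\ge1$,
\begin{equation}\label{unif}
\frac1{\sqrt6}\,\frac{\sqrt{\min\{p,N\}}\,R}{N}\ \le\ (\lambda\varepsilon_N)^{1/p}\ \le\ 12\,\frac{\sqrt{\min\{p,N\}}\,R}{N}.
\end{equation}
The exponent $p$ is suggested by \cite{CZW,JY}, and we reach it with a simple fixed-anchor method. Most of the work concerns the constant and the lower bound. To our knowledge, neither side of \eqref{main} or \eqref{unif} was known for $p>1$, apart from what \eqref{old} gives.

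Several ingredients have precedents. Moving anchors were used for extragradient methods by Alcala, Chow and Sunkula \cite{ACS}. Our anchor moves toward a halfspace containing the solutions, as in the projection method of Solodov and Svaiter \cite{SS}. Accepting only a fraction of a step is the momentum damping idea of Carmon et al.\ \cite{CHJ} from convex minimization. Our hard instance is a weighted and constrained relative of the one in \cite{PR}, and we hide it by the resisting oracle argument of \cite{NY}.

Section~\ref{sec2} collects two elementary lemmas. Section~\ref{sec3} presents the anchored $p$th-order PPA and proves the upper bounds. Section~\ref{sec4} proves the lower bound, and Section~\ref{sec5} treats linearly constrained problems.

\section{Preliminaries and notation}\label{sec2}
All norms are Euclidean. We fix a solution $x^*$ of \eqref{vi} and a number $R>0$ with $\nm{x^0-x^*}\le R$. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line. Put
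\[
\phi(v)=\frac{p}{p+1}\nm v^{1+1/p},\qquad i_p(v)=\nabla\phi(v)=\nm v^{1/p-1}v,\qquad i_p(0)=0.
\]
The mapping in \eqref{sub} is continuous, strictly monotone and coercive, so $P(c)$ exists and is unique. We call $g=\nm{c-P(c)}^{p-1}(c-P(c))$ the \emph{residual} at $c$. Equivalently, $c-P(c)=i_p(g)$.

\begin{lemma}\label{lem:mono}
Let $x=P(c)$ and $x'=P(c')$ have residuals $g$ and $g'$. Then $\err(x)\le\nm g/\lambda$, and
\begin{equation}\label{mono}
\ip{g-g'}{x-x'}\ge0,\qquad\ip{g}{x-x^*}\ge0.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{sub}, $\ip g{x-u}\ge\lambda\ip{F(x)}{x-u}$ for all $u\in\Omega$, which gives the bound on $\err(x)$. Take $u=x'$, add the same inequality with the two points exchanged, and use monotonicity. This gives the first part of \eqref{mono}. For the second, take $u=x^*$ and use monotonicity and \eqref{vi}.
\end{proof}

\begin{lemma}\label{lem:ip}
Let $u,v\in\R^n$ and $M=\max\{\nm u,\nm v\}>0$. Then
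\[
\ip{i_p(u)-i_p(v)}{u-v}\ge\tfrac1pM^{1/p-1}\nm{u-v}^2,\qquad
\nm{i_p(u)-i_p(v)}\le2\nm{u-v}^{1/p}.
\]
\end{lemma}
\begin{proof}
At $w\ne0$, the eigenvalues of $\nabla^2\phi(w)$ are at least $\frac1p\nm w^{1/p-1}$. Integration along the segment from $v$ to $u$ gives the first inequality; a singularity at the origin is integrable. For the second, put $a=i_p(u)$ and $b=i_p(v)$. Then
\[
2\ip{u-v}{a-b}=(\nm a^{p-1}+\nm b^{p-1})\nm{a-b}^2+(\nm a^{p-1}-\nm b^{p-1})(\nm a^2-\nm b^2).
\]
The last product is nonnegative, and $\max\{\nm a,\nm b\}\ge\nm{a-b}/2$. Hence $\nm{u-v}\ge2^{-p}\nm{a-b}^p$.
\end{proof}

\section{Convergence analysis of the anchored pth-order PPA}\label{sec3}
Algorithm~\ref{alg} keeps an anchor $z^k$, an average $y^k$ of the past iterates, and a weighted sum $v^k$ of the past residuals. We shall give three rules for its parameters $\kappa$, $\alpha_k$ and $\delta_k$. In each of them $\delta_k=0$ whenever $v^{k+1}=0$, and $\delta_k=0$ means $z^{k+1}=z^k$.

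\begin{algorithm}[ht]
\caption{Anchored $p$th-order PPA}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $x^0\in\R^n$, $\lambda>0$, $p\ge1$, $\kappa\in\{0,1\}$. Set $t_0=0$, $v^0=0$, $y^0=z^0=x^0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Let $\hat t_k\ge1$ solve $\hat t_k^{\,p}-\hat t_k^{\,p-1}=t_k^p$, and set
\[
c^k=\Bigl(1-\frac1{\hat t_k}\Bigr)y^k+\frac1{\hat t_k}\bigl(z^k-\kappa\,i_p(v^k)\bigr).
\]
\STATE Compute $x^{k+1}=P(c^k)$ and its residual $g^{k+1}$. Set $\hat v^k=\hat t_k^{\,p}g^{k+1}$.
\STATE Choose $\alpha_k\in(0,1]$ and set
\[
\bigl(t_{k+1}^p,\ t_{k+1}^py^{k+1},\ v^{k+1}\bigr)
=(1-\alpha_k)\bigl(t_k^p,\ t_k^py^k,\ v^k\bigr)+\alpha_k\bigl(\hat t_k^{\,p},\ \hat t_k^{\,p}x^{k+1},\ \hat v^k\bigr).
\]
\STATE Choose $\delta_k\ge0$ and set $z^{k+1}=z^k-\delta_kv^{k+1}/\nm{v^{k+1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $g^k=0$, then $x^k$ solves \eqref{vi} and we stop. We therefore assume that all residuals are nonzero. The first two lemmas hold for every choice of the parameters.

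\begin{lemma}\label{lem:t}
We have $\hat t_0=1$ and, for all $k\ge0$,
\[
\hat t_k\ge t_k+1/p,\qquad t_{k+1}\ge t_k+\alpha_k/p,\qquad\hat t_{k+1}\ge\hat t_k.
\]
\end{lemma}
\begin{proof}
The function $t^{p-1}(t-1)$ increases from $0$ to $\infty$ on $[1,\infty)$. So $\hat t_k$ is a well-defined increasing function of $t_k$, and $\hat t_0=1$. By convexity,
$\hat t_k^{\,p-1}=\hat t_k^{\,p}-t_k^p\le p\,\hat t_k^{\,p-1}(\hat t_k-t_k)$, which is the first inequality. Concavity of $s^{1/p}$ gives $t_{k+1}\ge(1-\alpha_k)t_k+\alpha_k\hat t_k$, and the other two follow.
\end{proof}

The next lemma is the only place in the analysis of Algorithm~\ref{alg} where \eqref{mono} is used.

\begin{lemma}\label{lem:key}
Define $E_0=0$ and
\begin{equation}\label{E}
E_{k+1}=E_k+\ip{\kappa\,i_p(v^k)+i_p(\hat v^k)}{v^{k+1}-v^k}-\delta_k\nm{v^{k+1}}.
\end{equation}
Then, for all $k\ge0$,
\begin{equation}\label{key}
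E_k\le\ip{v^k}{z^k-x^*}.
\end{equation}
Moreover, if $\delta_k>0$, then
\begin{equation}\label{fejer}
\nm{z^k-x^*}^2\ge\nm{z^{k+1}-x^*}^2+\delta_k^2+2\delta_kE_{k+1}/\nm{v^{k+1}}.
\end{equation}
\end{lemma}
\begin{proof}
At iteration $k$ there are weights $\pi_1,\dots,\pi_k\ge0$ such that
\[
t_k^p=\sum_j\pi_j,\qquad t_k^py^k=\sum_j\pi_jx^j,\qquad v^k=\sum_j\pi_jg^j.
\]
Indeed, the update multiplies the old weights by $1-\alpha_k$ and appends the weight $\alpha_k\hat t_k^{\,p}$. Put $Q_k=\sum_j\pi_j\ip{g^j}{x^j}$ and
\[
W_k=\frac12\sum_{i,j}\pi_i\pi_j\ip{g^i-g^j}{x^i-x^j}=t_k^p\bigl(Q_k-\ip{v^k}{y^k}\bigr),\qquad
V_k=\ip{v^k}{z^k}-Q_k-\frac{W_k}{\hat t_k^{\,p-1}}.
\]
By \eqref{mono}, $W_k\ge0$ and $Q_k\ge\ip{v^k}{x^*}$, so $V_k\le\ip{v^k}{z^k-x^*}$. Since $V_0=0$, it suffices for \eqref{key} to prove $V_{k+1}-V_k\ge E_{k+1}-E_k$.

Drop the index $k$ and write
\[
x=x^{k+1},\quad g=g^{k+1},\quad T=t^p,\quad\hat T=\hat t^{\,p},\quad a=\hat T-T=\hat t^{\,p-1},\quad e=\kappa\,i_p(v)+i_p(\hat v).
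\]
From $x=c-i_p(\hat v)/\hat t$ we get
\begin{equation}\label{rel}
\hat Tx=Ty+a(z-e),\qquad T(x-y)=a(z-e-x).
\end{equation}
By \eqref{mono},
\[
D:=\sum_j\pi_j\ip{g-g^j}{x-x^j}=T\ip g{x-y}-\ip vx+Q\ge0.
\]
Multiplying by $\hat T=T+a$ and inserting \eqref{rel} yields
\[
\hat TD=a\ip{\hat v}{z-e-x}-a\ip v{z-e}+aQ+W.
\]
After division by $a$, this reads
\begin{equation}\label{ident}
\ip{\hat v}{z-x}-\hat tD=V+\ip e{\hat v-v}.
\end{equation}
The update of the weights gives
\[
Q_{k+1}=(1-\alpha)Q+\alpha\ip{\hat v}x,\qquad
W_{k+1}=(1-\alpha)^2W+\alpha(1-\alpha)\hat TD\le(1-\alpha)W+\alpha\hat TD.
\]
Also $\hat t_{k+1}^{\,p-1}\ge a$ by Lemma~\ref{lem:t}. Therefore
\[
V_{k+1}+\delta\nm{v^{k+1}}\ge(1-\alpha)V+\alpha\bigl(\ip{\hat v}{z-x}-\hat tD\bigr)=V+\ip e{v^{k+1}-v},
\]
where the equality is \eqref{ident}. This proves \eqref{key}. To obtain \eqref{fejer}, expand the squared norm of $z^k-x^*=(z^{k+1}-x^*)+\delta_kv^{k+1}/\nm{v^{k+1}}$ and apply \eqref{key} at $k+1$.
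\end{proof}

\subsection{A fixed anchor}
The derivative of the convex function $\tau\mapsto\phi(v^k+\tau(\hat v^k-v^k))$ on $[0,1]$ is largest at $\tau=1$. Hence, when $\kappa=0$, \eqref{E} implies
\begin{equation}\label{E0}
E_{k+1}\ge E_k+\phi(v^{k+1})-\phi(v^k)-\delta_k\nm{v^{k+1}}.
\end{equation}

\noindent\textbf{Rule A.} Take $\kappa=0$, $\alpha_k=1$ and $\delta_k=0$. Algorithm~\ref{alg} then becomes
\[
x^{k+1}=P\Bigl(x^k+\frac{x^0-x^k}{t_{k+1}}\Bigr),\qquad t_{k+1}^p-t_{k+1}^{p-1}=t_k^p.
\]

\begin{theorem}\label{thm:A}
Under Rule A, for all $N\ge1$,
\[
\lambda\err(x^N)\le\nm{g^N}\le\Bigl(\frac{(p+1)R}{N+p-1}\Bigr)^p.
\]
\end{theorem}
\begin{proof}
By \eqref{E0} and \eqref{key}, $\phi(v^N)\le E_N\le R\nm{v^N}$, so $\nm{v^N}^{1/p}\le(p+1)R/p$. Now $v^N=t_N^pg^N$, and $t_N\ge1+(N-1)/p$ by Lemma~\ref{lem:t}.
\end{proof}

\subsection{A moving anchor}
Moving the anchor reduces the factor $p+1$ to $O(\sqrt p)$.

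\medskip
\noindent\textbf{Rule B.} First replace $x^0$ by the result of $\lceil p\rceil-1$ steps of the $p$th-order PPA. Then run Algorithm~\ref{alg} with $\kappa=0$, the levels $r_j=2^{j/p}\nm{g^1}^{1/p}$, and a counter $j$ that starts at $0$.
\begin{itemize}
\item If $\nm{\hat v^k}<r_{j+1}^p$, take $\alpha_k=1$ and $\delta_k=0$ (a \emph{full step}).
\item Otherwise choose $\alpha_k\in(0,1]$ with $\nm{v^{k+1}}=r_{j+1}^p$, take $\delta_k=r_j/2$, and then increase $j$ by one (a \emph{cut step}).
\end{itemize}
Every iteration starts with $\nm{v^k}<r_{j+1}^p$, so the required $\alpha_k$ exists.

\begin{theorem}\label{thm:B}
Under Rule B, after a total of $N\ge p$ evaluations of $P$, the preliminary ones included,
\[
\min_k\nm{g^k}\le\Bigl(\frac{12\sqrt p\,R}{N}\Bigr)^p.
\]
\end{theorem}
\begin{proof}
By \cite[Section 3]{GG}, the $p$th-order PPA never increases the distance to $x^*$, and its $m$th step has length at most $R/\sqrt m$. Since $c^0=z^0$, this gives $\nm{z^0-x^*}\le R$ and $r_0^2\le R^2/p$.

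We claim that $E_k\ge\phi(v^k)-\frac p{p+1}r_j^{p+1}$, where $j$ is the current counter. This holds at $k=0$, and full steps preserve it by \eqref{E0}. At a cut step, \eqref{E0} gives
\[
E_{k+1}\ge\int_{r_j^p}^{r_{j+1}^p}s^{1/p}\,ds-\tfrac12r_jr_{j+1}^p\ge0,
\]
which is the claim for the counter $j+1$. By \eqref{fejer}, this step also lowers $\nm{z^k-x^*}^2$ by at least $r_j^2/4$.

Now let $j$ be the final counter. Then $\sum_{i<j}r_i^2\le4R^2$, and $4^{1/p}-1\le3/p$ yields
\[
r_j^2=r_0^2+(4^{1/p}-1)\sum_{i<j}r_i^2\le13R^2/p.
\]
Put $\rho=\min_k\nm{g^k}^{1/p}\le r_0$ and $\xi=r_j/\rho$, so that $j\le p\log_2\xi$. Let $m$ be the number of full steps. The step $k=0$ is full, so Lemma~\ref{lem:t} gives $\hat t_k\ge1+(m-1)/p$ at the last full step. At that step $\hat t_k\rho\le r_{j+1}\le2r_j$, and hence $m+p-1\le2p\xi$. Consequently
\[
N=\lceil p\rceil-1+m+j\le2p\xi+1+p\log_2\xi\le2p\xi+p\log_2(2\xi)\le3.1\,p\,\xi.
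\]
Thus $\rho\le3.1\,p\,r_j/N\le12\sqrt p\,R/N$.
\end{proof}

\subsection{The optimal constant}
We now replace the number $12$ by $1+o(1)$. To do so we take $\kappa=1$ and move the anchor whenever $\nm{v^k}$ reaches a new maximum. For $\ell\ge0$ and $v\in\R^n$, write $r=\nm v^{1/p}$ and define
\[
\Psi_\ell(v)=\begin{cases}
\dfrac{2p}{p+1}\,r^{p+1}-\dfrac{p-1}{p+1}\,\ell^{p+1},&r\le\ell,\\[2mm]
r^p\sqrt{pr^2-(p-1)\ell^2},&r\ge\ell.
\end{cases}
\]
Both expressions equal $\ell^{p+1}$ at $r=\ell$. For $r<\ell$ we have $\nabla\Psi_\ell(v)=2i_p(v)$. For $r>\ell$, put $d=\sqrt{pr^2-(p-1)\ell^2}\ge r$. Then
\[
\nabla\Psi_\ell(v)=\Bigl(d+\frac{r^2}d\Bigr)\frac v{\nm v}=2i_p(v)+\frac{(d-r)^2}d\,\frac v{\nm v}.
\]
The quantity $d+r^2/d$ increases with $r$ and tends to $2\ell$ as $r\downarrow\ell$. So $\Psi_\ell$ is convex and continuously differentiable. Since $d-r=(p-1)(r^2-\ell^2)/(d+r)\le(p-1)(r-\ell)$, we also have
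\begin{equation}\label{grad}
\nm{\nabla\Psi_\ell(v)-2i_p(v)}\le(p-1)^2(r-\ell)_+^2/r,
\end{equation}
where $s_+=\max\{s,0\}$ and the right side is read as $0$ at $v=0$.

At iteration $k$, put
\[
\Delta^k=\hat v^k-v^k,\quad M_k=\max\{\nm{v^k},\nm{\hat v^k}\},\quad
\eta_k=\frac{\nm{\Delta^k}}{M_k},\quad J_k=\ip{i_p(\hat v^k)-i_p(v^k)}{\Delta^k}.
\]
Then $0\le\eta_k\le2$, and Lemma~\ref{lem:ip} gives
\begin{equation}\label{J}
J_k\ge\tfrac1p\,\eta_k^2M_k^{1+1/p}.
\end{equation}

\noindent\textbf{Rule C.} Take $\kappa=1$ and $\ell_0=0$. Let $\alpha_k$ be the largest $\alpha\in[0,1]$ such that
\begin{equation}\label{rule}
\Psi_{\ell_k}(v^k+\alpha\Delta^k)-\Psi_{\ell_k}(v^k)\le\alpha\Bigl(\ip{i_p(v^k)+i_p(\hat v^k)}{\Delta^k}-\tfrac14\eta_kJ_k\Bigr),
\end{equation}
and set
\[
\ell_{k+1}=\max\{\ell_k,\nm{v^{k+1}}^{1/p}\},\qquad
\delta_k=\sqrt{p\ell_{k+1}^2-(p-1)\ell_k^2}-\ell_{k+1}.
\]
Condition \eqref{rule} is a convex inequality in one variable and involves no evaluation of $F$ or $P$. By construction, $\nm{v^k}\le\ell_k^p$ for all $k$. We first show that $\alpha_k$ is bounded away from $0$, and is close to $1$ when $\eta_k$ is small.

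\begin{lemma}\label{lem:alpha}
There is $\bar\alpha>0$, depending only on $p$, such that Rule C gives $\alpha_k\ge\bar\alpha$ and $1-\alpha_k\le C\eta_k$ for all $k$.
\end{lemma}
\begin{proof}
Drop the index $k$. Condition \eqref{rule} is unchanged when $v$, $\hat v$ and $\ell^p$ are multiplied by the same positive number, so we may assume $M=1$. For $\tau\in[0,1]$ put
\[
u_\tau=v+\tau\Delta,\qquad\omega_\tau=\nm{i_p(u_\tau)-i_p(v)},\qquad
h(\tau)=\ip{\nabla\Psi_\ell(u_\tau)-2i_p(v)}{\Delta}.
\]
Then \eqref{rule} is equivalent to
\begin{equation}\label{rule2}
\int_0^\alpha h(\tau)\,d\tau\le\alpha(1-\eta/4)J.
\end{equation}
Since $\nm{i_p(v)}\le\ell$, the number $r=\nm{i_p(u_\tau)}$ satisfies
\begin{equation}\label{excess}
(r-\ell)_+\le\min\{\omega_\tau,r\}.
\end{equation}

Suppose first that $\eta\le1/2$. The segment from $v$ to $\hat v$ then lies in the shell $1/2\le\nm u\le1$. On this shell the first and second derivatives of $i_p$ have operator norms bounded in terms of $p$ alone. Hence
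\[
\omega_\tau\le C\eta,\qquad\nm{i_p(u_\tau)-i_p(v)-\tau(i_p(\hat v)-i_p(v))}\le C\eta^2.
\]
By \eqref{grad} and \eqref{excess}, also $\nm{\nabla\Psi_\ell(u_\tau)-2i_p(u_\tau)}\le C\eta^2$. Together with \eqref{J}, these bounds give
\[
h(\tau)\le2\tau J+C\eta^3\le(2\tau+C_1\eta)J
\]
for some $C_1=C_1(p)>0$. The left side of \eqref{rule2} is thus at most $\alpha(\alpha+C_1\eta)J$. Put $\eta_*=1/(2C_1+2)$. If $\eta\le\eta_*$, then $\alpha=1-(C_1+1)\eta\ge1/2$ satisfies \eqref{rule2}.

Suppose now that $\eta>\eta_*$. By \eqref{J}, $(1-\eta/4)J\ge\eta_*^2/(2p)$. By \eqref{grad}, \eqref{excess} and Lemma~\ref{lem:ip},
\[
h(\tau)\le\bigl(2+(p-1)^2\bigr)\omega_\tau\,\eta\le C\tau^{1/p}.
\]
So \eqref{rule2} holds at some $\alpha=\bar\alpha\in(0,1/2]$ that depends only on $p$. In this case $1-\alpha_k\le1\le\eta/\eta_*$.
\end{proof}

The next lemma produces the factor $\sqrt p$. It also limits how often $\eta_k$ can be large.

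\begin{lemma}\label{lem:inv}
Under Rule C, we have $\ell_k\le R/\sqrt p$ for all $k$, and
\begin{equation}\label{cube}
\sum_{k\ge0}\eta_k^3M_k^{1+1/p}\le CR^{p+1}.
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\Psi_{\ell_k}(v^{k+1})-\delta_k\nm{v^{k+1}}=\Psi_{\ell_{k+1}}(v^{k+1}).
\]
Indeed, $\delta_k=0$ if $\ell_{k+1}=\ell_k$, and otherwise both sides equal $\ell_{k+1}^{p+1}$. Hence \eqref{E} and \eqref{rule} give, by induction,
\begin{equation}\label{inv}
E_k\ge\Psi_{\ell_k}(v^k)+\frac14\sum_{j<k}\alpha_j\eta_jJ_j.
\end{equation}

Consider a step with $\ell_{k+1}>\ell_k$. By \eqref{key} and \eqref{inv},
\begin{equation}\label{record}
\nm{z^{k+1}-x^*}\ge E_{k+1}/\nm{v^{k+1}}\ge\ell_{k+1}.
\]
By \eqref{fejer}, the step lowers the squared distance from the anchor to $x^*$ by at least
\[
\delta_k^2+2\delta_k\ell_{k+1}=(p-1)(\ell_{k+1}^2-\ell_k^2).
\]
The other steps change neither $z^k$ nor $\ell_k$. Therefore
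\[
\nm{z^k-x^*}^2+(p-1)\ell_k^2\le R^2\qquad\text{for all }k.
\]
Combined with \eqref{record}, this gives $p\ell_{k+1}^2\le R^2$ after every increase, which proves the first claim.

Finally, $E_k\le\nm{v^k}\nm{z^k-x^*}\le R^{p+1}$ and $\Psi_{\ell_k}\ge-\ell_k^{p+1}\ge-R^{p+1}$. So \eqref{inv} gives $\sum_j\alpha_j\eta_jJ_j\le8R^{p+1}$. Now \eqref{cube} follows from \eqref{J} and $\alpha_j\ge\bar\alpha$.
\end{proof}

We can now prove the upper bound in \eqref{main}.

\begin{theorem}\label{thm:C}
Under Rule C, for all $N\ge1$, we have $\nm{g^N}\le CR^p/N^p$ and
\begin{equation}\label{sharp}
\min_{1\le k\le N}\nm{g^k}\le\bigl(1+CN^{-1/(p+4)}\bigr)\,p^{p/2}\,\frac{R^p}{N^p}.
\end{equation}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:t} and \ref{lem:alpha} give
\begin{equation}\label{time}
p\,\hat t_k\ge1+\sum_{j<k}\alpha_j\ge\max\Bigl\{\bar\alpha(k+1),\ k+1-C\sum_{j<k}\eta_j\Bigr\}.
\end{equation}
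By the triangle inequality and Lemma~\ref{lem:inv},
\begin{equation}\label{M}
(1-\eta_k)M_k\le\nm{v^k}\le p^{-p/2}R^p.
\end{equation}
Thus $M_k\le CR^p$: use \eqref{M} if $\eta_k\le1/2$, and \eqref{cube} otherwise. Since $\nm{g^{k+1}}\le M_k/\hat t_k^{\,p}$, the first claim follows from \eqref{time}.

Put $\theta=N^{-1/(p+4)}$. By the first claim, it suffices to prove \eqref{sharp} when $\theta$ is below a small constant depending on $p$. We may also assume that $\nm{g^k}\ge(R/N)^p$ for $1\le k\le N$, since otherwise \eqref{sharp} holds. For $k<N$, \eqref{time} then gives
\[
M_k^{1/p}\ge\hat t_k\frac RN\ge\frac{\bar\alpha R}{p}\,\frac{k+1}N,
\]
and \eqref{cube} yields
\begin{equation}\label{wcube}
\sum_{k<N}\eta_k^3\Bigl(\frac{k+1}N\Bigr)^{p+1}\le C.
\end{equation}
We bound $\eta_k$ by $2$ when $k+1\le\theta N$, and apply H\"older's inequality and \eqref{wcube} to the remaining indices. This gives
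\begin{equation}\label{sumeta}
\sum_{k<N}\eta_k\le2\theta N+CN^{2/3}\theta^{-(p+1)/3}\le C\theta N.
\end{equation}

At least $\theta N$ indices $k<N$ satisfy $k+1>(1-\theta)N$. By \eqref{wcube}, one of them has $\eta_k^3\le C/(\theta N)=C\theta^{p+3}$, and hence $\eta_k\le C\theta$. For this index, \eqref{time} and \eqref{sumeta} give $\hat t_k\ge(1-C\theta)N/p$. With \eqref{M} we conclude that
\[
\nm{g^{k+1}}\le\frac{M_k}{\hat t_k^{\,p}}\le\frac{p^{-p/2}R^p}{(1-C\theta)^{p+1}}\,\frac{p^p}{N^p},
\]
which implies \eqref{sharp}.
\end{proof}

\begin{remark}
The residuals are computed during the run, so the best iterate in Theorems~\ref{thm:B} and \ref{thm:C} can be selected at no cost. By Lemma~\ref{lem:mono}, its error is at most $\min_k\nm{g^k}/\lambda$. None of the rules uses $R$ or $N$. The residual bounds, including the two facts quoted from \cite{GG}, rest only on \eqref{mono} and $c-P(c)=i_p(g)$. They therefore also hold for set-valued maximal monotone operators.
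\end{remark}

\section{Lower bound for the monotone VI problem}\label{sec4}
A deterministic method chooses each center, and finally its output, as an arbitrary function of the values of $P$ seen so far. It may know $p$, $\lambda$, $R$ and $N$. We begin by constructing a mapping for which each subproblem reveals at most one new coordinate.

Let $K=N+1$, $\sigma>0$ and $m_0=0$. For $1\le j\le K$ put
\[
m_j=(j+p-1)^p,\qquad b_j=\sqrt{m_j-m_{j-1}},\qquad q_j=\frac{m_j^{(p-1)/(2p)}+\sigma}{b_j}.
\]
Define the simplex $S=\{g\in\R^K\mid g\ge0,\ \ip bg\le1\}$ and the affine mapping $B$ with components
\[
B_j(g)=\sigma g_j-q_j\Bigl(1-\sum_{i<j}b_ig_i\Bigr)-b_j\sum_{i>j}q_ig_i.
\]
The linear part of $B$ is $\sigma I$ plus a skew-symmetric matrix, so $B$ is strongly monotone. For $y\in\R^K$, let $H(y)$ be the unique $g\in S$ with
\[
\ip{B(g)-y}{g'-g}\ge0,\qquad\forall g'\in S.
\]
Adding two such inequalities gives $\ip{H(y)-H(y')}{y-y'}\ge\sigma\nm{H(y)-H(y')}^2$. Thus $H$ is monotone and Lipschitz continuous. Since $B(0)=-q$, we have $H(-q)=0$.

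\begin{lemma}\label{lem:chain}
Let $1\le k\le K$, and let $\xi\in\R^K$ satisfy $\xi_j=0$ for $j\ge k$. Then there is $g\in\R^K$ such that
\[
g=H(\xi-i_p(g)),\qquad g_j=0\ \text{ for }j>k,\qquad\nm g\ge m_k^{-1/2}.
\]
\end{lemma}
\begin{proof}
Let $S_k=\{g\in S\mid\ip bg=1,\ g_j=0\text{ for }j>k\}$ and $\Phi(g)=B(g)+i_p(g)-\xi$. A VI with a continuous mapping on a nonempty compact convex set has a solution. So there is $g\in S_k$ that minimizes the linear function $\ip{\Phi(g)}{\cdot}$ over $S_k$. Since $\sum_{j\le k}b_j^2=m_k$, the Cauchy--Schwarz inequality gives $\nm g\ge m_k^{-1/2}$.

From $\sum_{i\le k}b_ig_i=1$ we obtain $\Phi_j(g)=0$ for $j>k$, and
\[
\Phi_k(g)=\bigl(\sigma-q_kb_k+\nm g^{1/p-1}\bigr)g_k=\bigl(\nm g^{-(p-1)/p}-m_k^{(p-1)/(2p)}\bigr)g_k\le0.
\]
Let $e_j$ be the $j$th unit vector. Since $e_k/b_k\in S_k$, the minimum of the linear function over $S_k$ is at most $0$. The vertices of $S$ outside $S_k$ are $0$ and $e_j/b_j$ for $j>k$, and the linear function vanishes at each of them. Hence $g$ minimizes it over all of $S$. This says that $g=H(\xi-i_p(g))$.
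\end{proof}

\begin{theorem}\label{thm:low}
Let $p\ge1$, $\lambda>0$, $R>0$, $N\ge1$, $n\ge2N+2$ and $x^0\in\R^n$. For every deterministic method that makes $N$ evaluations of $P$, there is a monotone Lipschitz mapping $F$ on $\Omega=\R^n$, with a zero at distance $R$ from $x^0$, for which the output $\bar x$ satisfies
\begin{equation}\label{low}
\err(\bar x)=\nm{F(\bar x)}\ge\frac1\lambda\left(\frac{pR^2}{(N+p)\bigl(N+1+p\ln(1+N/p)\bigr)}\right)^{p/2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $L=N+1+p\ln(1+N/p)$. For $s>0$, passing from $F$ to $x\mapsto\lambda s^{-p}F(x^0+sx)$ turns \eqref{sub} into the same subproblem with proximal parameter $1$. So we may assume $x^0=0$, $\lambda=1$ and $R^2=L/p$. The right side of \eqref{low} is then $m_K^{-1/2}$.

We first choose $\sigma$. At $\sigma=0$ we have $q_1^2=1/p$. For $j\ge2$ put $\nu=j+p-1$. Bernoulli's inequality gives $m_j/m_{j-1}\ge1+p/(\nu-1)$, so at $\sigma=0$,
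\[
q_j^2=\frac1{\nu(1-m_{j-1}/m_j)}\le\frac1p\Bigl(1+\frac{p-1}\nu\Bigr).
\]
Summing, we get $p\nm q^2\le N+1+(p-1)\ln(1+N/p)<L$ at $\sigma=0$. Since $\nm q$ is continuous and unbounded in $\sigma$, we can fix $\sigma>0$ with $\nm q=R$.

Next we construct orthonormal vectors $u_1,\dots,u_K\in\R^n$ while the method runs. Denote its centers by $c^1,\dots,c^N$, and treat its output as one more center $c^K=\bar x$. When $c^k$ is announced, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to $c^1,\dots,c^k$. This is possible because $2k-1<n$. Apply Lemma~\ref{lem:chain} to
\[
\xi^k=\bigl(\ip{u_1}{c^k},\dots,\ip{u_{k-1}}{c^k},0,\dots,0\bigr)
\]
to obtain $g^k\in\R^K$, and give the answer $x^k=c^k-i_p\bigl(\sum_{j\le k}g^k_ju_j\bigr)$.

At the end, put $U=[u_1,\dots,u_K]$ and $F(x)=UH(U^Tx)$. This mapping is monotone and Lipschitz continuous, and it vanishes at the point $-Uq$ of norm $R$. By construction $U^Tc^k=\xi^k$, and $i_p(Ug^k)=Ui_p(g^k)$. Hence
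\[
F(x^k)=UH(\xi^k-i_p(g^k))=Ug^k,\qquad c^k-x^k=i_p(F(x^k)).
\]
So $x^k=P(c^k)$ for every $k$, and the simulated run is the true run of the method on $F$.

Finally, $\bar x-x^K$ is a positive multiple of $F(x^K)$. Monotonicity therefore gives $\ip{F(\bar x)-F(x^K)}{F(x^K)}\ge0$, and so $\nm{F(\bar x)}\ge\nm{g^K}\ge m_K^{-1/2}$.
\end{proof}

\begin{corollary}
The estimates \eqref{main} and \eqref{unif} hold.
\end{corollary}
\begin{proof}
For fixed $p$, the right side of \eqref{low} is $(1-O(N^{-1}\ln N))\,p^{p/2}R^p/(\lambda N^p)$. Together with Theorem~\ref{thm:C}, this proves \eqref{main}. The lower bound in \eqref{unif} follows from \eqref{low}, because $N+p\le2\max\{p,N\}$ and $L\le3N$. The upper bound follows from Theorem~\ref{thm:B} if $N\ge p$, and from \eqref{old} if $N<p$.
\end{proof}

\begin{remark}
The better exponent requires a change of algorithm. A plane rotation shows this, as it does for $p=1$ \cite{GY}. Let $\Omega=\R^2$, $\nm{x^0}=R$ and $\lambda F(x)=\omega(x_2,-x_1)$, where $\omega R=(R^2/(2N))^{p/2}$. The iteration $x^{k+1}=P(x^k)$ satisfies
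\[
\nm{x^{k+1}-x^k}^p=\omega\nm{x^{k+1}},\qquad\nm{x^{k+1}}^2=\nm{x^k}^2-\nm{x^{k+1}-x^k}^2.
\]
Each squared step length is at most $R^2/(2N)$, so $\nm{x^N}^2\ge R^2/2$. Hence $\lambda\err(x^N)\ge2^{-(p+1)/2}R^p/N^{p/2}$.
\end{remark}

\section{Application to linearly constrained problems}\label{sec5}
Let $\mathcal X\subseteq\R^n$ be closed and convex, let $G$ be monotone on $\mathcal X$, and let $A\in\R^{m\times n}$ and $b\in\R^m$. We seek $x^*\in\mathcal X$ and a multiplier $\mu^*\in\R^m$ such that
\begin{equation}\label{kkt}
\ip{G(x^*)+A^T\mu^*}{u-x^*}\ge0\quad\forall u\in\mathcal X,\qquad Ax^*=b.
\end{equation}
Given a center $c\in\R^m$ and a penalty parameter $\beta>0$, one step of the $p$th-order ALM finds $x\in\mathcal X$ and $\mu\in\R^m$ with
\begin{equation}\label{alm}
\ip{G(x)+A^T\mu}{u-x}\ge0\quad\forall u\in\mathcal X,\qquad\mu=c+\beta^{1/p}i_p(Ax-b).
\end{equation}
When $G(x)$ is a subgradient of a convex objective, this is the step introduced in \cite[Section 4]{GG}. Every such pair satisfies the first condition in \eqref{kkt}, so only $\nm{Ax-b}$ has to be reduced. The \emph{anchored $p$th-order ALM} runs Algorithm~\ref{alg} in the multiplier space from a point $\mu^0$, with the map $c\mapsto\mu$ in place of $P$.

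\begin{corollary}
Suppose that \eqref{kkt} has a solution and that \eqref{alm} is solvable for every $c$. Let $R=\nm{\mu^0-\mu^*}$. Under Rules A and C, respectively, the anchored $p$th-order ALM satisfies
\[
\nm{Ax^N-b}\le\frac1\beta\Bigl(\frac{(p+1)R}{N+p-1}\Bigr)^p,\qquad
\min_{1\le k\le N}\nm{Ax^k-b}\le\bigl(1+CN^{-1/(p+4)}\bigr)\frac{p^{p/2}R^p}{\beta N^p}.
\]
\end{corollary}
\begin{proof}
Put $g=\beta(b-Ax)$, so that $c-\mu=i_p(g)$. Adding the inequalities in \eqref{alm} for two pairs $(x,\mu)$ and $(x',\mu')$ gives
\[
\ip{g-g'}{\mu-\mu'}\ge\beta\ip{G(x)-G(x')}{x-x'}\ge0.
\]
The same computation with $(x^*,\mu^*)$ gives $\ip g{\mu-\mu^*}\ge0$. Thus \eqref{mono} holds in the multiplier space, and the residual bounds of Theorems~\ref{thm:A} and \ref{thm:C} apply.
\end{proof}

The corresponding rate in \cite{GG} is $O(1/N^{p/2})$. Our bounds do not require $G$ to be a subdifferential. When it is, accelerated minimization methods such as \cite{Nes} can be applied to the dual problem, and we claim no optimality for that subclass.

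\section{Conclusion}
For the monotone VI problem, the optimal worst-case error after $N$ proximal subproblems of order $p$ is asymptotic to $p^{p/2}R^p/(\lambda N^p)$. A fixed anchor gives the optimal exponent at the last iterate, and a damped method with a moving anchor gives the optimal constant at the best iterate.

For $p>1$ we have not determined $\varepsilon_N$ exactly at finite $N$, and we do not know whether the optimal constant can be attained at the last iterate. Randomized methods and inexact solution of the subproblems are also left open.

\end{document}
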